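# The Cost of Return Latency in Differentially Private Distributed Online Optimization Over Directed Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study distributed online convex optimization by $n$ agents over a time-varying directed network whose messages must be $\varepsilon$-differentially private, $\varepsilon\le1$, with respect to any one cost function. Information reaches a designated agent within $a$ rounds and travels back within $\tau$ rounds. Without privacy, the regret of this agent need not depend on $\tau$. We show that with privacy it must. Let the costs be fixed in advance on the unit ball of $\mathbb R^d$, $d\ge4$, with Lipschitz constants summing to at most one and a $\mu$-strongly convex sum, $0\le\mu\le1/4$. The minimax regret over $T$ rounds is then**

$$\min\Big\{T,\ \min\{\sqrt{aT},\,a/\mu\}+\varepsilon^{-1}(1+\varepsilon\tau)^{1-2/d}\Big\},$$

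**up to a factor polynomial in $d$ and $\log(nT)$. For convex costs and fixed $n,d,a,\varepsilon$, regret $\sqrt T$ is attainable up to logarithms without a return path exactly when $d\le4$. We also show that, for $d\ge3$, the optimal uniform error for privately releasing an average of $m$ convex 1-Lipschitz functions is $\min\{1,(\varepsilon m)^{-2/d}\}$, up to a factor polynomial in $d$ and $\log m$. The upper bounds do not restrict message size or computation.**

***Index Terms*—Distributed online optimization, differential privacy, directed networks, minimax regret, functional perturbation.**

## I. Introduction

Estimation in sensor networks, resource allocation and decentralized learning all ask a group of agents to minimize a sum of locally known convex functions. When these functions change from round to round, an agent is judged by its regret against the best fixed decision. Distributed methods are available for time-varying directed graphs [1], [2], and nearly optimal regret is known for undirected gossip networks [3].

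The messages exchanged by the agents can reveal their costs, and differential privacy [4] limits this leakage. Zhu, Xu, Guan and Wu [5] posed the private online problem over time-varying directed networks, with an adversary who hears every channel. For strongly connected graphs, they state regret bounds of order $\log T$ and $\sqrt T$ with a factor $1/\varepsilon^2$. See also [6]. For a single trusted learner and costs fixed in advance, Asi *et al.* [7], improving on [8], obtained regret $\sqrt T+1/\varepsilon$ up to logarithms in every fixed dimension.

These results do not say what the *direction* of a link costs. In a directed network, an agent may hear everyone quickly and be heard slowly or never. Without privacy this is harmless. The other agents forward their cost functions, which arrive within $a$ rounds, and interleaved copies of online gradient descent give regret $O(\min\{\sqrt{aT},a\mu^{-1}\log T\})$ [9]–[11]. A private sender that does not know where the receiver is searching must instead spread its privacy budget over the whole domain. In this paper, we determine the resulting loss.

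Releasing an entire private cost function was proposed in [12]. For users who hold one record each, the importance of interaction was studied in [13], [14]. Here each agent holds a long adversarial stream, and feedback has an arbitrary latency. Chaining [15], the entropy of convex functions [16] and pure private query release [17] suggest another route to our release exponent in sufficiently high dimension, although we know of no such statement. Our mechanism is direct and covers all $d\ge3$.

Our contributions concern Lipschitz costs on the unit ball that are fixed in advance, with unrestricted messages and computation.

- For $d\ge4$, we determine the minimax regret of a designated agent jointly in the two latencies, the horizon, the curvature and the privacy level, up to a factor polynomial in $d$ and $\log(nT)$. The worst case includes the division of the total Lipschitz constant among the agents.
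- The lower bound applies to every private protocol. When $n\ge a+\tau$, it holds on a static strongly connected graph.
- With the other parameters fixed, we find how much feedback the two classical regret rates need, up to logarithms. Logarithmic regret for $d\ge4$ needs polylogarithmic return latency. Square-root regret needs no return path for $d\le4$, and needs $\tau\lesssim T^{d/(2d-4)}$ for $d\ge5$.
- For $d\ge3$, we give a nearly optimal private mechanism for releasing an average of convex functions.

Sections II and III collect preliminaries and background. Section IV describes the problem and the algorithms. Section V states the results, Section VI proves them, and Section VII concludes.

## II. Preliminaries

Let $\mathbb B$ be the closed Euclidean unit ball of $\mathbb R^d$, and let $e_1,\dots,e_d$ be the standard basis. We write $|S|$ for the volume of a body or the size of a finite set, and $\|g\|_\infty$ for the supremum of $|g|$ on $\mathbb B$. The letters $c,C$ denote positive absolute constants, and $P$ denotes a quantity in $[1,(2d)^C]$. All three may change from line to line. The notation $\widetilde O$ hides a factor $(d\ln(2nT))^C$. Throughout, $n,T\ge2$, $0<\varepsilon\le1$ and $\kappa=\lceil\log_2T\rceil+1$.

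A *dyadic interval* has the form $\{(p-1)2^q+1,\dots,p2^q\}$. Within $[1,T]$, a round lies in at most $\kappa$ dyadic intervals. A prefix is a disjoint union of at most $\kappa$ of them, and any interval is a disjoint union of at most $2\kappa$.

*Convex Functions:* Let $\mathcal C$ be the set of convex 1-Lipschitz functions on $\mathbb B$. A convex $L$-Lipschitz function has a subgradient of norm at most $L$ at every point of $\mathbb B$, and $\nabla f(x)$ denotes the one of least norm. A function $f$ is $\mu$-strongly convex if $f-\frac\mu2\|\cdot\|^2$ is convex.

*Convex Geometry:* By John's theorem [18], every convex body $S$ satisfies $w+E\subseteq S\subseteq w+dE$ for some point $w$ and some ellipsoid $E$ centered at the origin. Linear images of log-concave distributions are log-concave. A real log-concave variable $W$ with mean 0 and variance 1 has density at most 1 and satisfies [19, Sec. 5]

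$$\mathbb P[W\ge0]\ge1/e,\qquad \mathbb P[|W|>t]\le Ce^{-ct}.\tag{1}$$

*Graph Theory:* The network in round $t$ is a directed graph $\mathcal G(t)$ on $\{1,\dots,n\}$. A *journey* during a range of rounds is a directed path whose successive edges are present in strictly increasing rounds of that range. A message is *flooded* if every agent that holds it forwards it in every round.

## III. Background: Distributed Online Optimization and Differential Privacy

### A. Distributed Online Optimization

Fix an agent $j$. In round $t$, it chooses $x_j(t)\in\mathbb B$. Each agent $i$ then observes its cost function $f_i^t$, and all agents simultaneously send messages along the edges of $\mathcal G(t)$. With $f^t=\sum_if_i^t$, the expected regret of agent $j$ is

$$\overline{\mathcal R}_j=\mathbb E\sum_{t=1}^Tf^t(x_j(t))-\min_{x\in\mathbb B}\sum_{t=1}^Tf^t(x).$$

Agents have identifiers and independent random seeds. In a *protocol*, the messages and decisions of an agent are arbitrary measurable functions of its seed, its observed costs and its received messages.

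### B. Differential Privacy

*Definition 1 (Differential Privacy):* Two inputs are adjacent if they differ in one cost function. A mechanism is $\varepsilon$-differentially private if the probability of every output event changes by a factor of at most $e^\varepsilon$ between adjacent inputs. A protocol is $\varepsilon$-differentially private if its transcript, the list of all messages, has this property for every graph sequence.

We use four standard facts [20]. A vector with $\ell_1$-sensitivity $\Delta$ becomes $\varepsilon$-differentially private when independent Laplace noise of scale $\Delta/\varepsilon$ is added to each coordinate. Budgets add under adaptive composition. Post-processing preserves privacy. Changing $m$ records changes probabilities by a factor of at most $e^{\varepsilon m}$.

## IV. Problem Formulation and Algorithm Description

We measure the two directions of communication separately.

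*Definition 2 (Latencies):* Let $a,\tau\in\{1,\dots,T\}$. A graph sequence has *inbound latency* $a$ and *return latency* $\tau$ at agent $j$ if, for all $i\ne j$ and $t\ge1$:

- there is a journey from $i$ to $j$ during rounds $t,\dots,t+a-1$ whenever $t+a\le T$;
- there is a journey from $j$ to $i$ during rounds $t,\dots,t+\tau-1$ whenever $t+\tau\le T$.

The choice $\tau=T$ requires no return path at all.

### A. Releasing a Convex Function

Let $d\ge3$ and $0<\beta\le1/2$. The input consists of $f_1,\dots,f_m\in\mathcal C$, all vanishing at the origin, and the target is their average $F$. For $g\in\mathcal C$ and $y\in\mathbb R^d$, define on $\mathbb B$

$$H_{g,y}(x)=g(x)+\tfrac12\|x-y\|^2-\min_{x'\in\mathbb B}\big\{g(x')+\tfrac12\|x'-y\|^2\big\}.$$

The mechanism measures $F$ inside sublevel sets of these functions, whose shapes adapt to the current estimate. Indexing the sets by $y$ follows Dudley's approximation of convex bodies [21]. Recording interpolation residuals is the idea of a hierarchical basis [22].

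Let $D=P^d$ be the constant of Lemma 3, and set

$$A=d+16,\quad \Lambda=1+4d^{3/2},\quad K=\lceil2\Lambda\rceil,\quad \theta=\frac1{16AK^2},\quad h_k=4K^{-k},$$

$$\bar k=\lceil\log_28m\rceil,\qquad \lambda=\ln\frac{\bar kmD}{\beta},\qquad \zeta=\frac{16K^2\bar kD\lambda}{\varepsilon m}.$$

Level $k$ partitions $Y=[-2,2]^d$ into cubes $Q$ of side $h_k$, with centers $y_Q$. Start from $g_0=0$. For $k=0,1,\dots$, perform the following steps as long as $h_k^d\ge\zeta$.

**Step 1.** For each cube $Q$, form the convex body

$$S_Q=\{x\in\mathbb B:H_{g_k,y_Q}(x)\le Ah_k^2\}.\tag{2}$$

Let $w_0+E_Q$ be its John ellipsoid, with semi-axis vectors $u_1,\dots,u_d$. The *anchors* of $Q$ are $w_0$ and $w_i=w_0+u_i/2$. Let $V_Q$ consist of the anchors and all points $v$ of the lattice $w_0+\frac\theta d\sum_i\mathbb Zu_i$ with $v+\frac\theta2E_Q\subseteq S_Q$. Points belonging to different cubes are treated as distinct.

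**Step 2.** If $k=0$, put $q_v(f)=f(v)$. Otherwise, write $v\in V_Q$ as an affine combination $\sum_i\gamma_iw_i$ of the anchors of the *parent* of $Q$, and put $q_v(f)=f(v)-\sum_i\gamma_if(w_i)$. Compute

$$\widehat F(v)=\sum_i\gamma_i\widehat F(w_i)+q_v(F)+\mathrm{Lap}(b_k),\qquad b_k=\frac{2\bar kDh_k^{2-d}}{\varepsilon m},\tag{3}$$

where the sum is omitted for $k=0$.

**Step 3.** Let $\tilde g$ be the largest function in $\mathcal C$ with $\tilde g(v)\le\widehat F(v)$ at all points of level $k$. Set $g_{k+1}=\tilde g$ if $\|\tilde g-g_k\|_\infty\le2h_k^2$, and $g_{k+1}=g_k$ otherwise.

The output is $g_k$ for the first $k$ with $h_k^d<\zeta$. Since $\zeta\ge1/m$, at most $\bar k$ levels are executed.

### B. The Online Protocol

The protocol knows $n,d,T,\varepsilon,j$ and the parameters $L_i,\mu,a,\tau$ of Assumptions 1–3 below. It does not know the graphs. Each agent subtracts a constant from each cost so that $f_i^t(0)=0$. We describe the protocol for $0<\mu\le1$; small or zero $\mu$ is handled by regularization in Section VI-B. The constants $\rho,\Gamma,\eta$ are fixed in (13).

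**Summaries.** At the end of each dyadic interval $J\subseteq[1,T]$, every agent with $L_i>0$ runs the release mechanism on $(f_i^t/L_i)_{t\in J}$, with budget $\varepsilon/(3\kappa)$ and $\beta=1/(2nT^2)$. It floods the output multiplied by $|J|L_i$. If $d<4$, the costs are regarded as functions on the unit ball of $\mathbb R^4$ for this purpose.

**Probes.** Time is divided into epochs $l=1,2,\dots$ with starting rounds $s_l$, where $s_1=1$. Each epoch produces a convex function $\varphi_l$. Let $\pi_l$ be the density on $\mathbb B$ proportional to $\exp(-\sum_{l'<l}\varphi_{l'}/\Gamma)$, with mean $z$ and covariance $\Sigma$. The probe set is

$$\mathcal P_l=\{z\}\cup\{z\pm\Sigma^{1/2}e_i/10:1\le i\le d\}.\tag{4}$$

**Counters.** During epoch $l$, agent $i$ runs two independent binary-tree counters [23], [24] on the vectors $(f_i^t(v),\nabla f_i^t(v))_{v\in\mathcal P_l}$. At the end of each dyadic interval of the epoch's own clock, each counter floods the sum over that interval, with Laplace noise of scale

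$$6\kappa L_i(2d+1)(1+\sqrt d)/\varepsilon\tag{5}$$

in every coordinate.

**Stopping.** In round $t+a$, the first counters give agent $j$ noisy versions of the affine functions

$$x\mapsto\sum_{t'=s_l}^t\sum_{i=1}^n\big(f_i^{t'}(v)+\langle\nabla f_i^{t'}(v),x-v\rangle\big),\qquad v\in\mathcal P_l.\tag{6}$$

Let $G$ be the maximum of these noisy functions, and put $\varphi=G-\min_{\mathcal P_l}G$ and $\omega=\max_{\mathcal P_l}\varphi$. Let $t_l$ be the first $t$ with $\omega\ge16\rho$, or $T$ if there is none. Denote the values at $t_l$ by $G_l,\varphi_l,\omega_l$. Put $s_{l+1}=t_l+a+\tau$. If $s_{l+1}\le T$, agent $j$ floods $(s_{l+1},\mathcal P_{l+1})$ in round $t_l+a$, so every agent has it by round $s_{l+1}$.

**Decisions.** For $s_l\le t<t_l+a$, agent $j$ plays $v\in\mathcal P_l$ with probability proportional to $e^{-\eta\hat c(v)}$. Here $\hat c(v)$ is the second counters' estimate of $\sum_{t'=s_l}^{t-a}f^{t'}(v)$. As in [25], agent $j$ pads this estimate with fresh noise, so that it contains exactly $\kappa$ Laplace terms of scale (5) for each $i$.

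The rounds $t_l+a\le t<s_{l+1}$, truncated at $T$, form a *waiting window*. Agent $j$ splits the window into at most $2\kappa$ dyadic intervals. On each, it applies the rule of Lemma 4 to the summaries.

We analyze the protocol under three assumptions.

*Assumption 1:* The costs are fixed in advance. Each $f_i^t$ is convex and $L_i$-Lipschitz on $\mathbb B$, and $\sum_iL_i\le1$.

*Assumption 2:* Each $f^t$ is $\mu$-strongly convex, where $0\le\mu\le1/4$. We read $a/0$ as $\infty$.

*Assumption 3:* The graphs are fixed in advance and have inbound latency $a$ and return latency $\tau$ at agent $j$.

## V. Main Results

We begin with the privacy guarantee.

*Theorem 1 (Privacy):* The release mechanism is $\varepsilon$-differentially private. Under Assumption 1, so is the online protocol, even if its decisions are published.

The next theorem shows that the release mechanism is nearly optimal.

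*Theorem 2 (Release of a convex function):* Let $d\ge3$. With probability at least $1-\beta$, the output $g$ of the release mechanism satisfies

$$\|g-F\|_\infty\le(2d)^C\left(\frac{\ln^2(2m/\beta)}{\varepsilon m}\right)^{2/d}.$$

Conversely, every $\varepsilon$-differentially private mechanism has an input on which its uniform error is at least $c\min\{1,(\varepsilon m)^{-2/d}\}$ with probability at least $1/4$.

To state the main theorem, define

$$\Psi_d=\min\left\{T,\ \min\Big\{\sqrt{aT},\frac a\mu\Big\}+\frac{(1+\varepsilon\tau)^{1-2/d}}\varepsilon\right\},\qquad \bar d=\max\{d,4\}.$$

Let $\mathcal R^\star=\sup_{(L_i)}\inf_{\text{protocols}}\sup_{\text{graphs, costs}}\overline{\mathcal R}_j$, where the protocols are $\varepsilon$-differentially private and Assumptions 1–3 hold.

*Theorem 3 (Minimax regret):*

(a) Under Assumptions 1–3, the online protocol, with the regularization of Section VI-B, satisfies $\overline{\mathcal R}_j=\widetilde O(\Psi_{\bar d})$.

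(b) Let $L_j=L_i=1/2$ for one agent $i\ne j$. There is a graph sequence satisfying Assumption 3 on which every $\varepsilon$-differentially private protocol has $\overline{\mathcal R}_j\ge c\Psi_d$ for some costs satisfying Assumptions 1 and 2. If $n\ge a+\tau$, the graph can be taken static and strongly connected.

In particular, for every $d\ge4$,

$$c\,\Psi_d\le\mathcal R^\star\le(d\ln(2nT))^C\,\Psi_d.$$

The following two corollaries are immediate. In both, $n,d,a,\varepsilon,\mu$ are fixed, $\tau$ may grow with $T$, and rates are given up to powers of $\log T$.

*Corollary 1 (Logarithmic regret):* If $\mu>0$ and $d\ge4$, then $\mathcal R^\star$ has order $\tau^{1-2/d}$. Polylogarithmic regret is possible exactly when $\tau$ is polylogarithmic.

*Corollary 2 (Square-root regret):* Let $\mu=0$. If $d\le4$, then $\mathcal R^\star$ has order $\sqrt T$, even without a return path. If $d\ge5$, it has order $\sqrt T+\tau^{1-2/d}$. This equals $\sqrt T$ up to the threshold $\tau=T^{d/(2d-4)}$, and equals $T^{1-2/d}$ without a return path.

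## VI. Performance Analysis

### A. Privacy Analysis

Level $k$ of the release mechanism makes about $h_k^{-d}$ measurements. We show that their total sensitivity is only about $h_k^{2-d}$. The first lemma compares the functions $H_{g,y}$.

*Lemma 1:* For $g,g'\in\mathcal C$, $y,y'\in\mathbb R^d$, $s\ge1$ and $t>0$,

$$H_{g,y'}\le2H_{g,y}+2\|y-y'\|^2,\qquad |H_{g,y}-H_{g',y}|\le2\|g-g'\|_\infty,\tag{7}$$

$$|\{H_{g,y}\le st\}|\le s^d\,|\{H_{g,y}\le t\}|.\tag{8}$$

*Proof:* Let $x'$ minimize $H_{g,y'}$. Strong convexity gives $H_{g,y'}(x)\ge\frac12\|x-x'\|^2$. Hence

$$\begin{aligned}H_{g,y'}(x)&=H_{g,y}(x)-H_{g,y}(x')+\langle x-x',y-y'\rangle\\&\le H_{g,y}(x)+\tfrac12H_{g,y'}(x)+\|y-y'\|^2,\end{aligned}$$

which is the first inequality. The second follows from the definition. For (8), contracting the larger set by $1/s$ toward the minimizer maps it into the smaller set. ■

We will use repeatedly that $2\|y-y_Q\|^2\le dh^2/2$ when $y$ lies in a cube $Q$ of side $h$. For a convex body $S\subseteq\mathbb B$, measure the nonlinearity of $f$ on $S$ by

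$$N_f(S)=\inf\Big\{\frac1{|S|}\int_S(f-\ell):\ \ell\text{ affine},\ \ell\le f\text{ on }\mathbb B\Big\}.$$

The next lemma is the central estimate. The sets $S_Q$ are adapted to $g_k$, but the bound holds for every convex function $f$.

*Lemma 2:* For every $g_k,f\in\mathcal C$, the sets (2) of level $k$ satisfy $\sum_QN_f(S_Q)\le P^dh_k^{2-d}$.

*Proof:* Write $h=h_k$ and $H_y=H_{g_k,y}$. Let $p_y$ be the density $e^{-H_y/h^2}/Z_y$ on $\mathbb B$, with expectation $\mathbb E_y$ and mean $\bar x_y$.

Fix $y\in Q$. By (7), $\{H_y\le h^2\}\subseteq S_Q$, and $H_y\le3Ah^2$ on $S_Q$. By (8),

$$Z_y=\int_0^\infty e^{-s}\,|\{H_y\le sh^2\}|\,ds\le(1+d!)\,|S_Q|.$$

Since $A=d+16$, it follows that $p_y\ge P^{-d}/|S_Q|$ on $S_Q$. Taking for $\ell$ a supporting affine function of $f$ at $\bar x_y$ gives

$$N_f(S_Q)\le P^d\big(\mathbb E_yf-f(\bar x_y)\big)\le P^d\,\mathbb E_y\langle\nabla f(x),x-\bar x_y\rangle.$$

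Now put $\Phi(y)=\mathbb E_y\nabla f(x)$, so that $\|\Phi\|\le1$. The densities $p_y$ form an exponential family with natural parameter $y/h^2$. Thus $\Phi$ is smooth, and

$$h^2\operatorname{div}\Phi(y)=\mathbb E_y\langle\nabla f(x),x-\bar x_y\rangle.$$

Integrate over $y\in Q$ and sum over the cubes. The divergence theorem yields

$$h^d\sum_QN_f(S_Q)\le P^dh^2\int_Y\operatorname{div}\Phi\le P^dh^2\cdot2d\,4^{d-1}.\qquad■$$

*Lemma 3:* There is $D=P^d$, depending only on $d$, such that the following holds at every level $k$, whatever the earlier noise. We have $4^d|V_Q|\le D$, and the coefficients in Step 2 satisfy $\sum_i|\gamma_i|\le\Lambda$. Moreover, every $f\in\mathcal C$ with $f(0)=0$ satisfies

$$\sum_Q\sum_{v\in V_Q}|q_v(f)|\le Dh_k^{2-d}.$$

*Proof:* John's theorem gives $|V_Q|\le d+1+(1+2d^2/\theta)^d\le P^d$. This proves the first claim. It also settles $k=0$, because $|f|\le1$.

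Let $k\ge1$, let $R$ be the parent of $Q$, and put $h=h_{k-1}$. Step 3 ensures $\|g_k-g_{k-1}\|_\infty\le2h^2$. By (7),

$$\begin{aligned}H_{g_{k-1},y_R}&\le2(Ah^2/K^2+4h^2)+dh^2/2\le Ah^2&&\text{on }S_Q,\\ H_{g_k,y_Q}&\le2Ah^2+dh^2/2+4h^2\le3K^2Ah_k^2&&\text{on }S_R.\end{aligned}$$

Together with (8), these inequalities give

$$S_Q\subseteq S_R,\qquad |S_R|\le(3K^2)^d|S_Q|.\tag{9}$$

In the John coordinates of $R$, a point $v\in V_Q$ is therefore $w_0+\sum_i\xi_iu_i$ with $\|\xi\|\le d$. Its affine coefficients are $2\xi_1,\dots,2\xi_d$ and $1-2\sum_i\xi_i$. Their absolute values sum to at most $\Lambda$.

Every $v\in V_Q$, including each anchor, satisfies $v+\frac\theta2E_Q\subseteq S_Q$. This ellipsoid has volume at least $(\theta/2d)^d|S_Q|$. By (9), each point $x\in V_Q\cup V_R$ is thus the center of an ellipsoid in $S_R$ of volume at least $P^{-d}|S_R|$. For an affine $\ell\le f$, Jensen's inequality on that ellipsoid gives

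$$0\le(f-\ell)(x)\le\frac{P^d}{|S_R|}\int_{S_R}(f-\ell).$$

Since $q_v$ vanishes on affine functions, $|q_v(f)|\le(1+\Lambda)P^dN_f(S_R)$. Each $R$ has $K^d$ children, each with at most $P^d$ points. Lemma 2 at level $k-1$ now bounds the total by $P^dh_{k-1}^{2-d}\le P^dh_k^{2-d}$. ■

*Proof of Theorem 1:* Condition on the earlier levels of the release mechanism. By Lemma 3, the vector $(q_v(F))_v$ has $\ell_1$-sensitivity at most $2Dh_k^{2-d}/m$. Hence (3) spends a budget of $\varepsilon/\bar k$. Composition over at most $\bar k$ levels proves the first claim.

In the protocol, every summary and counter message is generated with fresh noise. All other messages and all decisions are post-processing of these messages. This includes agent $j$, which uses its own costs only through its own summaries and counters.

Given the earlier messages, the current epoch and probe set are fixed. A cost $f_i^t$ enters at most $\kappa$ summaries and at most $\kappa$ messages of each of the two counters. Its counter vector has $\ell_1$-norm at most $L_i(2d+1)(1+\sqrt d)$. By (5) and the first claim, each of these $3\kappa$ conditional laws changes by a factor of at most $e^{\varepsilon/(3\kappa)}$. The other conditional laws do not change. ■

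### B. Expected Regret Analysis

We first establish the accuracy of the summaries.

*Proof of the upper bound in Theorem 2:* An executed level has $(4/h_k)^d\le4^dm$ cubes, hence at most $mD$ points. With probability at least $1-\beta$, all noise variables of every level $k$ have magnitude at most $b_k\lambda$. Assume this event.

Let $\Delta_k$ be the largest value of $|\widehat F(v)-F(v)|$ at level $k$. Then $\Delta_0\le b_0\lambda$ and $\Delta_k\le\Lambda\Delta_{k-1}+b_k\lambda$. Since $d\ge3$, we have $b_k/b_{k-1}=K^{d-2}\ge2\Lambda$. Induction and $h_k^d\ge\zeta$ give

$$\Delta_k\le2b_k\lambda\le h_{k+1}^2/4.\tag{10}$$

We prove by induction that $\|g_k-F\|_\infty\le h_k^2$. This is clear for $k=0$. Suppose it holds at an executed level $k$. The function $F-\Delta_k$ is admissible in Step 3, so $\tilde g\ge F-\Delta_k$.

For the other direction, fix $x\in\mathbb B$ and put $y=x+\nabla\tilde g(x)\in Y$. Then $x$ minimizes $H_{\tilde g,y}$. Let $Q$ contain $y$, and let $x_y$ minimize $H_{F,y}$. By (7), $H_{g_k,y_Q}(x_y)\le(d/2+2)h_k^2$, so $x_y\in S_Q$. Also by (7), $H_{F,y}\le4Ah_k^2$ on $S_Q$.

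The ellipsoid $(1-\theta)x_y+\theta(w_0+E_Q)$ lies in $S_Q$. By convexity, $H_{F,y}\le4\theta Ah_k^2=h_{k+1}^2/4$ on it. Rounding its center to the lattice of Step 1 moves the center by a vector in $\frac\theta2E_Q$. The resulting point $v$ has $v+\frac\theta2E_Q$ inside this ellipsoid, so $v\in V_Q$. Therefore

$$\begin{aligned}\tilde g(x)+\tfrac12\|x-y\|^2&\le\tilde g(v)+\tfrac12\|v-y\|^2\\&\le F(v)+\tfrac12\|v-y\|^2+\Delta_k\\&\le F(x)+\tfrac12\|x-y\|^2+h_{k+1}^2/4+\Delta_k.\end{aligned}$$

By (10), $\|\tilde g-F\|_\infty\le h_{k+1}^2$. Step 3 consequently accepts $\tilde g$, which completes the induction. The final error is below $\zeta^{2/d}$. The stated bound follows from $D=P^d$ and $\bar k\lambda\le P\ln^2(2m/\beta)$. ■

The errors of the summaries may be biased. Feeding cumulative costs with error $\delta$ to exponential weights for $M$ rounds yields only a bound of order $\sqrt{\delta M}$, which is too large here. The next lemma uses all time scales together, through the minimax approach of [26].

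Let $\mathcal X\subset\mathbb B$ be a $(1/T)$-net with at most $N=(3T)^d$ points, and write $F_J=\sum_{t\in J}f^t$.

*Lemma 4:* Let $I$ be a dyadic interval of length $M\le T$. Suppose the costs $f^t\in\mathcal C$ vanish at the origin and are $\mu$-strongly convex, $0<\mu\le1$. Suppose that, for each dyadic $J\subseteq I$, an estimate $\widehat F_J:\mathcal X\to\{-|J|,\dots,|J|\}$ with $|\widehat F_J-F_J|\le\delta(|J|)$ on $\mathcal X$ is available in round $\max J+a$. There is a randomized rule using only these estimates whose expected regret on $I$, for all such fixed costs and estimates, is at most

$$2+\frac{16a\ln N}\mu+2\sqrt{\ln N}\sum_{s\in\{1,2,4,\dots,M\}}\delta(s)\sqrt{M/s}.\tag{11}$$

*Proof:* Let $a'$ be the power of two in $[a,2a)$. If $M<a'$, the trivial bound $2M\le2a$ suffices, so assume $M\ge a'$.

There are finitely many deterministic rules with decisions in $\mathcal X$, and regret is bounded. By the minimax theorem, it suffices to attain (11) against each finitely supported prior on costs and estimates. Fix such a prior.

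Split $I$ into blocks $b=1,2,\dots$ of length $a'$. For a dyadic interval or block $J$, let $\mathcal F_J$ be generated by the estimates of all intervals ending by $\max J$, and put $\widetilde F_J=\mathbb E[F_J\mid\mathcal F_J]$. The $\sigma$-algebras $\mathcal F_b$ with $b\le0$ are trivial.

The function $\overline F_b=\mathbb E[F_b\mid\mathcal F_{b-2}]$ is known at the start of block $b$ and is $\mu a'$-strongly convex. Let $x_b$ be its minimizer on $\mathbb B$. Throughout the block, play a point of $\mathcal X$ nearest to $x_b$. Rounding the decisions and the comparator costs at most 2, so the expected regret is at most

$$2+\mathbb E\max_{x\in\mathcal X}\Big\{\sum_b\overline F_b(x)-F_I(x)-\frac{\mu a'}2\sum_b\|x-x_b\|^2\Big\}.$$

Let $J',J''$ denote the left and right halves of $J$. Put $D_b=\overline F_b-\widetilde F_b$ and $U_J=\widetilde F_{J'}+\widetilde F_{J''}-\widetilde F_J$. Telescoping gives

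$$\sum_b\overline F_b-F_I=(\widetilde F_I-F_I)+\sum_{|J|\ge2a'}U_J+\sum_bD_b.$$

We bound the three parts separately.

First, $\widetilde F_I$ and $F_I$ are both within $\delta(M)$ of $\widehat F_I$ on $\mathcal X$. Their difference is at most $2\delta(M)$.

Second, $\mathcal F_{J''}=\mathcal F_J$, so

$$U_J=\mathbb E[F_{J'}\mid\mathcal F_{J'}]-\mathbb E[F_{J'}\mid\mathcal F_J].$$

For $|J|=2s$, both terms are within $\delta(s)$ of $\widehat F_{J'}$. The $M/(2s)$ variables $U_J(x)$ of this scale are therefore martingale differences bounded by $2\delta(s)$. Hoeffding's lemma bounds the expected maximum of their sum over $\mathcal X$ by $2\delta(s)\sqrt{(M/s)\ln N}$.

Third, $D_b$ is $2a'$-Lipschitz and $\mathcal F_b$-measurable, and it has mean zero given $\mathcal F_{b-2}$. In particular, $\mathbb ED_b(x_b)=0$. Put

$$X_b(x)=D_b(x)-D_b(x_b)-\tfrac{\mu a'}2\|x-x_b\|^2,\qquad \gamma=\mu/(4a').$$

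Hoeffding's lemma gives $\mathbb E[e^{\gamma X_b(x)}\mid\mathcal F_{b-2}]\le1$. Summing over the blocks of one parity, we obtain $\mathbb E\max_x\sum_bX_b(x)\le(\ln N)/\gamma$. The two parities together contribute at most $16a(\ln N)/\mu$. Adding the three bounds proves (11). ■

Agent $j$ obtains $\widehat F_J$ by adding the summaries, rounding and clipping. By Theorem 2, with probability at least $1-1/T$, all these estimates have error at most $\delta(s)=\widetilde O(s^{1-2/\bar d}\varepsilon^{-2/\bar d})$. Since $\bar d\ge4$, the quantity $s^{1/2-2/\bar d}$ is nondecreasing in $s$. On this event, (11) bounds the expected regret of every waiting window by

$$\rho_1=\widetilde O\big(a/\mu+\tau^{1-2/\bar d}\varepsilon^{-2/\bar d}\big).\tag{12}$$

There may be many waiting windows. We show that each completed epoch gains enough on the comparator to pay for one. Paying for changes with earlier gains also underlies [27] and the soft-minimum analysis in [7]. Here the gain has to be certified from $2d+1$ delayed probes.

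*Lemma 5:* Let $\pi$ be a log-concave density on $\mathbb B$, with probe set $\mathcal P$ as in (4). Then $\mathcal P\subseteq\mathbb B$. There is an absolute constant $C_1$ with the following property. If $\varphi:\mathbb R^d\to\mathbb R$ is convex, $\varphi\ge0$ on $\mathcal P$, and $\omega=\max_{\mathcal P}\varphi\le\Gamma/(C_1d)$, then

$$\mathbb E_\pi e^{-\varphi/\Gamma}\le e^{-\omega/(16\Gamma)}.$$

*Proof:* By (1) and the density bound, every closed halfspace containing a probe has mass at least $1/e-1/10>1/4$. In particular, no probe can be separated from $\mathbb B$.

Let $p$ be a subgradient of $\varphi$ at $z$, and put $U(x)=\langle p,x-z\rangle$. Then $\mathbb E_\pi U=0$ and $\varphi-U\ge\varphi(z)\ge0$. As $\mathcal P$ is symmetric about $z$, we have $|U|\le\omega$ on $\mathcal P$. Hence $U$ has standard deviation at most $10\sqrt d\,\omega$.

Let $v\in\mathcal P$ attain $\omega$. The values of $\varphi-U$ at $v$ and $2z-v$ sum to at least $\omega$, so one of them is at least $\omega/2$. By convexity, $\varphi-U\ge\omega/2$ on a closed halfspace $\mathcal H$ containing that probe.

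Put $\xi=(U+\frac\omega2\mathbf 1_{\mathcal H})/\Gamma$. Then $\xi\le\varphi/\Gamma$ and $\mathbb E\xi\ge\omega/(8\Gamma)$. For large $C_1$, the tail bound in (1) gives

$$\mathbb E\big[\xi^2e^{|\xi|}\big]\le Cd\omega^2/\Gamma^2\le\omega/(16\Gamma).$$

The claim follows from $e^{-\xi}\le1-\xi+\xi^2e^{|\xi|}$. ■

Let $\xi$ now denote the padded noise vector of the second counters. By (5) and a union bound on Laplace tails, we can choose $\rho_0=\widetilde O(1/\varepsilon)$ with two properties. First, $\mathbb E\|\xi\|_\infty\le\rho_0$. Second, with probability at least $1-1/T$, all noisy versions of (6) have error at most $\rho_0$ on $\mathbb B$. With a sufficiently large absolute constant $C$, set

$$\rho=C\Big(\rho_0+\rho_1+\frac{a\ln(2d+1)}\mu\Big),\qquad\Gamma=17C_1d\rho,\qquad\eta=\frac\mu{272a}.\tag{13}$$

*Proof of Theorem 3(a):* Suppose first that $0<\mu\le1$. Condition on the noise of the summaries and of the first counters, and assume both accuracy events. Their failure adds at most 4 to the expected regret. The epochs are now deterministic, and the noise of the second counters is independent of the conditioning.

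Let $\nu$ be the number of epochs. Put $I_l=[s_l,t_l]$ and $F_l=F_{I_l}$. Each function (6) lies below the cumulative cost and agrees with it at $v$. Thus

$$G_l\le F_l+\rho_0\ \text{ on }\mathbb B,\qquad |G_l-F_l|\le\rho_0\ \text{ on }\mathcal P_l,\tag{14}$$

and the same holds for every prefix of $I_l$. One round changes the oscillation of the cumulative cost on $\mathcal P_l$ by at most 2. By the stopping rule, both $\omega_l$ and the oscillation of $F_l$ on $\mathcal P_l$ are at most $16\rho+4\rho_0+2\le17\rho$.

*Regret against the probes.* Let $r=\max_{v\in\mathcal P_l}\|v-z\|$, attained at $v$. Strong convexity gives

$$\mu|I_l|r^2\le F_l(v)+F_l(2z-v)-2F_l(z)\le34\rho.\tag{15}$$

The padded noise has the same law in every round. We may therefore compute the expected cost as if a single vector $\xi$ were used throughout.

After subtracting $f^t(z)$, the costs of the probes lie in $[-r,r]$. By the be-the-leader inequality [28], exponential weights that also include the current cost have regret at most $\ln(2d+1)/\eta+2\|\xi\|_\infty$. The actual weights omit at most $a$ costs. The softmax map is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so this omission costs at most $\eta ar^2$ per round. By (13) and (15),

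$$\mathbb E\sum_{t\in I_l}f^t(x_j(t))-\min_{\mathcal P_l}F_l\le\frac{\ln(2d+1)}\eta+2\rho_0+\frac{34\eta a\rho}\mu\le\frac\rho4.\tag{16}$$

*The probes against the comparator.* Every epoch except possibly the last has $\omega_l\ge16\rho$. Applying Lemma 5 to $\pi_1,\dots,\pi_\nu$ gives

$$\int_{\mathbb B}\exp\Big(-\sum_l\varphi_l/\Gamma\Big)\le|\mathbb B|\,e^{-(\nu-1)\rho/\Gamma}.$$

Let $x^\star$ be the best fixed decision. The set $(1-1/T)x^\star+\mathbb B/T$ has volume $T^{-d}|\mathbb B|$, so it contains a point $x$ with

$$\sum_l\varphi_l(x)\ge(\nu-1)\rho-\Gamma d\ln T.$$

By (14), $\varphi_l(x)\le F_l(x)-\min_{\mathcal P_l}F_l+2\rho_0$. Also, $\sum_lF_l(x)\le\sum_lF_l(x^\star)+2$. Hence

$$\sum_l\Big(\min_{\mathcal P_l}F_l-F_l(x^\star)\Big)\le2\nu\rho_0+2+\Gamma d\ln T-(\nu-1)\rho.\tag{17}$$

*Total regret.* Each $I_l$ is followed by fewer than $a$ rounds with total regret at most $2a$, and then by a waiting window with expected regret at most $\rho_1$. Adding these terms to (16) and (17) bounds the expected regret by

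$$\nu\Big(\frac\rho4+2\rho_0+2a+\rho_1\Big)-(\nu-1)\rho+2+\Gamma d\ln T\le\rho+2+\Gamma d\ln T.$$

By (12) and (13), this is $\widetilde O\big(a/\mu+\varepsilon^{-1}(1+\varepsilon\tau)^{1-2/\bar d}\big)$.

*Regularization.* If $\mu<\mu':=\sqrt{a/T}$, agent $j$ adds $\frac{\mu'}2\|x\|^2$ to each of its costs, and all agents halve their costs. The new problem satisfies Assumption 1 and has modulus $\mu'/2$. Privacy is preserved because each cost is transformed separately. The original regret is at most twice the new regret plus $\mu'T/2$, which replaces $a/\mu$ by $\sqrt{aT}$ in the bound. Finally, regret never exceeds $2T$. ■

### C. Lower Bound Analysis

We hide more bits in a convex function than a private sender can reveal. The receiver's cost then selects the one bit that matters. The counting argument follows [29], [30].

Given $m\ge1$, put $r=\frac14\max\{1,8\varepsilon m\}^{-1/d}$. Let $y_1,\dots,y_N$ be a maximal $2r$-separated subset of $\frac12\mathbb B$. Comparing volumes gives $N\ge(4r)^{-d}\ge8\varepsilon m$. For $\sigma\in\{\pm1\}^N$, put $p_u=y_u+\frac r2\sigma_ue_1$ and

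$$g_\sigma(x)=\tfrac12\|x\|^2+\tfrac12\max_u\big(r^2-\|x-p_u\|^2\big)_+.\tag{18}$$

This function is the maximum of $\frac12\|x\|^2$ and affine functions with slopes $p_u\in\mathbb B$, so $g_\sigma\in\mathcal C$. The last term of (18) equals $r^2/2$ at $p_u$. It vanishes at $p_u^-=y_u-\frac r2\sigma_ue_1$, which is at distance at least $r$ from every $p_{u'}$.

*Lemma 6:* Let $\sigma$ be uniform. Suppose the conditional laws of $Z$ given any two values of $\sigma$ are within a factor $e^{\varepsilon m}$. Then all guesses $\hat\sigma_u(Z)$ satisfy $\frac1N\sum_u\mathbb P[\hat\sigma_u\ne\sigma_u]\ge\frac14$.

*Proof:* The mutual information $\mathrm I(\sigma;Z)$ is at most $\varepsilon m$. Since the bits are independent, $\sum_u\mathrm I(\sigma_u;Z)\le\varepsilon m$. By Pinsker's inequality, the $u$-th error probability is at least $\frac12-\sqrt{\mathrm I(\sigma_u;Z)/2}$. By concavity, the average is at least $\frac12-\sqrt{\varepsilon m/(2N)}\ge\frac14$. ■

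*Proof of the lower bound in Theorem 2:* Give the mechanism $m$ copies of $g_\sigma-g_\sigma(0)$. An output $g$ with error below $r^2/4$ determines every $\sigma_u$: compare the values of $g-\frac12\|\cdot\|^2$ at $y_u\pm\frac r2e_1$. By Lemma 6, for some $\sigma$ the error is at least $r^2/4$ with probability at least $1/4$. ■

*Proof of Theorem 3(b):* Let the edge $i\to j$ be present in rounds divisible by $a$, and the edge $j\to i$ in rounds divisible by $\tau$. Link every other agent to $j$ in both directions in all rounds.

If $n\ge a+\tau$, we may use a static graph instead. Take the directed cycle $0\to1\to\dots\to\tau+a-1\to0$, with $j=0$ and $i=\tau$. Add the edges $k\to0$ for $0<k<\tau$ and $0\to k$ for $\tau<k<\tau+a$. Link any remaining agents to $j$ in both directions. This graph is strongly connected.

Both networks satisfy Assumption 3 and have two further properties.

- (G1) The messages of agent $i$ in rounds $1,\dots,\tau$ do not depend on the costs of agent $j$.
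- (G2) In each block $\{(b-1)a+1,\dots,ba\}$, the decisions of agent $j$ do not depend on the costs of agent $i$ in that block.

We also use the product structure of protocols [30]. Each message is a function of earlier messages and its sender's seed and costs, so conditioning on it changes only the law of that seed. By induction, given the transcript, the seeds are independent, and the law of each depends only on the transcript and its owner's costs. The transcript *together with the seeds of all agents other than $i$* is therefore $\varepsilon$-differentially private with respect to the costs of agent $i$.

We give three random instances. In each, all agents other than $i$ and $j$ have zero costs.

*Return latency.* Use (18) with $m=\tau$. Draw $\sigma$ and an index $u$ independently and uniformly. For $t\le\tau$, set

$$f_i^t=\tfrac14g_\sigma,\qquad f_j^t(x)=-\tfrac14\langle y_u,x\rangle+\tfrac18\|y_u\|^2+\tfrac\mu2\|x-y_u\|^2.$$

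Let $x^\sharp$ minimize their sum. For $t>\tau$, set $f_i^t=0$ and $f_j^t=\frac\mu2\|x-x^\sharp\|^2$. Since $\mu\le1/4$, Assumptions 1 and 2 hold. Every round has nonnegative regret against $x^\sharp$.

For $t\le\tau$, keeping only the $u$-th affine piece of (18) gives

$$f^t(x)\ge\frac r8\,\sigma_u\langle e_1,x-y_u\rangle+\frac{3r^2}{32},\qquad\text{while}\qquad f^t(p_u^-)=\frac{r^2}{32}+\frac{\mu r^2}8\le\frac{r^2}{16}.$$

Guess $\sigma_u$ as minus the sign of $\langle e_1,x_j(t)-y_u\rangle$, breaking ties arbitrarily. A wrong guess means regret at least $r^2/32$ in round $t$.

Let $Z$ consist of the messages of agent $i$ up to round $\tau$ and the seeds of all other agents. By (G1), $(\sigma,Z)$ is independent of $u$. For $t\le\tau$, the decision $x_j(t)$ is a function of $(Z,u)$. Changing $\sigma$ changes only $\tau$ of the costs on which $Z$ depends, so Lemma 6 applies. The expected regret is at least

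$$\frac{\tau r^2}{128}\ge c\,\tau\max\{1,\varepsilon\tau\}^{-2/d}.\tag{19}$$

*Privacy level.* Let $m=\min\{T,\lfloor1/\varepsilon\rfloor\}$, and let $\sigma$ be one uniform sign. For $t\le m$, set $f_i^t=\frac\sigma2\langle e_1,x\rangle$ and $f_j^t=\frac\mu2\|x\|^2$. Continue as above with quadratics centered at the minimizer $-\sigma e_1$.

For $t\le m$, the laws of $x_j(t)$ under the two signs are within a factor $e$. Hence $\sigma\langle e_1,x_j(t)\rangle\ge0$ with probability at least $1/(2e)$, and in that case the round has regret at least $3/8$. The expected regret is at least

$$c\min\{T,1/\varepsilon\}.\tag{20}$$

*Inbound latency.* Set $f_j^t=\frac\mu2\|x\|^2$ throughout. On the $b$-th complete block of $a$ rounds, set $f_i^t=\frac{\sigma_b}2\langle e_1,x\rangle$, with independent uniform signs. Set $f_i^t=0$ in any remaining rounds.

By (G2), the expected total cost of agent $j$'s decisions is nonnegative. With $S=a\sum_b\sigma_b$, the best fixed decision has cost at most $-\min\{|S|/4,\,S^2/(8\mu T)\}$. By the Paley–Zygmund inequality, $|S|\ge\sqrt{aT}/3$ with probability at least $c$. The expected regret is at least

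$$c\min\{\sqrt{aT},\,a/\mu\}.\tag{21}$$

Each of (19)–(21) holds for some fixed realization of the costs. If $d\le2$ or $\varepsilon\tau<1$, then $\varepsilon^{-1}(1+\varepsilon\tau)^{1-2/d}\le2/\varepsilon$. Otherwise, this quantity is at most $2\tau(\varepsilon\tau)^{-2/d}$. The largest of the three bounds is therefore at least $c\Psi_d$. ■

*Remark:* The effect of return latency also appears with equal Lipschitz constants. Let $n$ be even and all $L_i=1/n$. In the first network, connect $n/2$ agents to $j$ as agent $i$ was connected, and divide $f_i^t$ equally among them. Divide $f_j^t$ equally among the others. Changing $\sigma$ now changes $n\tau/2$ costs, and the proof of (19) gives regret at least $c\,\tau\max\{1,n\varepsilon\tau\}^{-2/d}$.

## VII. Conclusion

Under differential privacy, an agent's regret depends on how quickly it is heard as well as on how quickly it hears. For Lipschitz costs fixed in advance on the unit ball and $d\ge4$, we determined the minimax regret up to a factor polynomial in $d$ and $\log(nT)$. Privacy contributes the additive term $\varepsilon^{-1}(1+\varepsilon\tau)^{1-2/d}$. For $\varepsilon\tau\ge1$, this has the order of the optimal error for privately releasing a sum of $\tau$ convex functions.

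Three questions remain open. For $d\le3$, our bounds match for convex costs at a fixed privacy level, but not for all $\mu$ and $\varepsilon$. The sharp dependence on $n$ for equal Lipschitz constants is not determined. Finally, the rule of Lemma 4 comes from the minimax theorem and the protocol floods long messages, so we do not claim an efficient implementation.
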